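\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dMF}{\mathrm{dMF}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Dynamical equivalence between mean-field models and diluted mean-field models on exponential time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diluted mean-field model with diverging connectivity is known to have the same free energy as the corresponding fully connected model.
We prove that the equivalence extends to activated dynamics.
For $p$-body ferromagnetic and spin-glass models of $N$ discrete spins, at every temperature, the $j$th eigenvalue of the Glauber generator is the same in the two models up to a factor $e^{o(N)}$, simultaneously for all of the exponentially many indices $j$.
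In particular, the mixing times have the same exponential rate.
We also obtain the equivalence of the depths of all valleys of the energy landscape, of the worst-case time needed to reach a given energy, and of an equilibrium two-time correlation function.
The estimates are quantitative and cover sparse models of large fixed connectivity.
Without dilution, they show that these quantities are universal in the distribution of the couplings.
The proof smooths an eigenvalue by a Fermi level and controls the derivatives of this level by making one coupling complex.
\end{abstract}
\maketitle

\section{Introduction}
Fully connected spin glasses are the usual reference point for the study of slow dynamics.
Random optimization problems, however, live on diluted graphs, and their hardness is often explained by the valleys and barriers of the fully connected theory.
It is therefore important to know which properties survive dilution.

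For equilibrium properties, the answer is well understood.
Bovier and Gayrard~\cite{BG} treated the diluted Curie--Weiss model.
For the Viana--Bray model~\cite{VB}, the free energy and the ground-state energy approach those of the Sherrington--Kirkpatrick (SK) model at large connectivity~\cite{GT,DMS}.
Okuyama and Ohzeki~\cite{OO} proved the equivalence of the free energies for $p$-body models of discrete spins whenever the connectivity diverges with the system size $N$.
These results are close in spirit to the universality of the free energy in the coupling distribution~\cite{CH,Chatterjee}.

For dynamical properties, earlier work falls into three groups.
The first group concerns times that stay bounded as $N\to\infty$, for which universality of Langevin-type dynamics has been proved~\cite{DLZ,DG,AH}.
No extensive barrier is crossed on this time scale.

The second group concerns exponentially long times in models of ferromagnetic type.
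The metastable lifetimes of the diluted Curie--Weiss model and of its inhomogeneous generalizations have been compared sharply with those of the model with averaged couplings~\cite{HJ,BMP,BHMPS}.
There, the random Hamiltonian is uniformly close to its average, so that the two models have their valleys in the same places.

The third group concerns exponentially long times in spin glasses.
Low-temperature mixing is exponentially slow in $p$-spin models~\cite{BJ,KW} and in the SK model~\cite{Sellke}, and the bound of Ref.~\cite{Sellke} also holds for non-Gaussian couplings.
These works exhibit particular bottlenecks and thus give one-sided bounds.
The true exponential rate is not known in general.
To our knowledge, it has also been open whether this rate is affected by dilution, or even by replacing Gaussian couplings with $\pm J$ couplings.

In the present study, we show that it is affected by neither, and that the same is true of the entire spectrum of relaxation times.
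Two difficulties have to be overcome.
Unlike in the ferromagnetic case, the valleys of the two models are unrelated, so the Hamiltonians cannot be compared configuration by configuration.
Moreover, the static comparison methods need a smooth function of the couplings.
A barrier is a minimum over doubly exponentially many paths, which is too many for the usual smoothing by a partition function, and eigenvalue perturbation theory involves uncontrolled level spacings.
Our main tool, Proposition~\ref{prop:smooth}, gives a smooth approximation of any eigenvalue with derivative bounds that depend neither on the spacings nor on the dimension.
It starts from the classical half-plane property of electrical networks (see Ref.~\cite{COSW}).

Section~II introduces the models and states Theorems~\ref{thm:spec}--\ref{thm:corr}.
The results on the spectrum and the barriers are proved in Sec.~III, and those on hitting times and correlations in Sec.~IV.
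Section~V discusses extensions and limitations.

\section{Models and results}
We use the models of Ref.~\cite{OO}, with an external field $h$ added.
Let $p\ge2$, and let each spin take values in a set of $r\ge2$ points of $[-1,1]$; any finite spin set can be rescaled to this form.
The configuration space $\Omega$ has $M=r^N$ elements.
For a $p$-element subset $I$ of $\{1,\dots,N\}$, write $S_I=\prod_{i\in I}S_i$.
An array of couplings $X=(X_I)$ defines the Hamiltonian
\begin{equation}
H(S)=-\sum_I X_IS_I-h\sum_{i=1}^NS_i .
\end{equation}

Let $1\le c\le N^{p-1}$, and let $K_I$ be independent Bernoulli variables with mean $c/N^{p-1}$.
The parameter $c$ is proportional to the mean connectivity; in Ref.~\cite{OO}, $c=\alpha N^{b(p-1)}$.
We denote the couplings of the diluted model (dMF) by $X$ and those of the mean-field model (MF) by $Y$.
In the ferromagnetic case,
\begin{equation}
X_I=\frac{p!}{2c}K_I,\qquad Y_I=\frac{p!}{2N^{p-1}} .
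\end{equation}
In the spin-glass case,
\begin{equation}
X_I=\sqrt{\frac{p!}{2c}}\,K_IJ_{d,I},\qquad Y_I=\sqrt{\frac{p!}{2N^{p-1}}}\,J_I .
\end{equation}
Here, the $J_I$ are independent Gaussian variables with mean $J_0\sqrt{p!/(2N^{p-1})}$ and variance $J^2$.
The $J_{d,I}$ are independent of each other and of the $K_I$, and may have any distribution with
\begin{equation}
\E J_{d,I}=J_0\sqrt{\frac{p!}{2c}}+O(c^{-1}),\qquad
\E J_{d,I}^2=J^2+O(c^{-1/2}),\qquad
\E|J_{d,I}|^3=O(1). \label{eq:Jd}
\end{equation}
The symbol $\E$ is the average over the couplings.
The arrays $X$ and $Y$ may be coupled in any way, for example independently.
We write $C$ for constants that depend only on $p,r,h,J,J_0$ and the constants in Eq.~\eqref{eq:Jd}, and set
\begin{equation}
\delta=c^{-1/6}+N^{-1/3}.
\end{equation}

Let $\pi(S)=e^{-\beta H(S)}/Z$ be the Gibbs measure, and write $S\sim S'$ if the two configurations differ at exactly one site.
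By Glauber dynamics we mean either of the following continuous-time chains $S(t)$.
In the Metropolis chain, $S$ jumps to $S'\sim S$ at rate $\min\{1,\pi(S')/\pi(S)\}$.
In the heat-bath chain, each spin is resampled at rate one from its conditional distribution under $\pi$.
We denote the generator by $-L$, the average over the dynamics by $\mathbf E$, and the eigenvalues of $L$ by
\begin{equation}
0=\lambda_0<\lambda_1\le\dots\le\lambda_{M-1}.
\end{equation}
The mixing time $\tmix$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ for every initial configuration.
Our main result is the following.

\begin{theorem}\label{thm:spec}
For all $N\ge p$, $1\le c\le N^{p-1}$, and $\beta\ge0$,
\begin{align}
\E\max_{1\le j<M}\left|\frac1N\log\lambda_j^{\dMF}-\frac1N\log\lambda_j^{\MF}\right|&\le C(1+\beta)\delta, \label{eq:spec}\\
\E\left|\frac1N\log\tmix^{\dMF}-\frac1N\log\tmix^{\MF}\right|&\le C(1+\beta)\delta. \label{eq:mix}
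\end{align}
\end{theorem}

\begin{remark}
We have $\delta\to0$ under the condition $\alpha N^{b(p-1)}\to\infty$ of Ref.~\cite{OO}, and also for sparse models when $c\to\infty$ after $N\to\infty$.
The choice $c=N^{p-1}$ gives universality in the coupling distribution for undiluted models.
The existence of a thermodynamic limit is not assumed.
The number $n(t)$ of indices with $\lambda_j\le1/t$ is the standard dynamical count of metastable states with lifetime at least $t$~\cite{GS,BK}.
If $\delta\to0$ and $\beta,\varepsilon>0$ are fixed, then with probability tending to one,
\[
n^{\dMF}(e^{\varepsilon N}t)\le n^{\MF}(t)\le n^{\dMF}(e^{-\varepsilon N}t)\qquad\text{for all }t>0 .
\]
\end{remark}

Next, we consider the energy landscape.
Let $\Gamma(S,S')$ be the minimum, over all single-spin paths from $S$ to $S'$, of the largest energy on the path, endpoints included.
Order the configurations by increasing energy, with ties broken arbitrarily, and denote this order by $\prec$.
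Every configuration except the first has a depth
\begin{equation}
d(S)=\min_{S'\prec S}\Gamma(S,S')-H(S)\ge0 .
\end{equation}
Let $d_1\ge\dots\ge d_{M-1}$ be the list of these depths.
The positive ones are the depths of the valleys in the barrier tree of $H$, and $d_1$ is the critical depth of simulated annealing~\cite{HS}.

\begin{theorem}\label{thm:depth}
For all $N\ge p$ and $1\le c\le N^{p-1}$,
\begin{equation}
\E\max_{1\le j<M}\left|\frac{d_j^{\dMF}}{N}-\frac{d_j^{\MF}}{N}\right|\le C\delta .
\end{equation}
\end{theorem}

The third result concerns Glauber dynamics as an optimization algorithm.
Let $\tau_U$ be the hitting time of $U\subset\Omega$, and define
\begin{equation}
T(E)=1+\max_{S\in\Omega}\mathbf E_S\,\tau_{\{H\le EN\}}\in[1,\infty].
\end{equation}

\begin{theorem}\label{thm:hit}
For every $\beta\ge0$ and $\varepsilon>0$, there are constants $c_0$ and $C_0$ such that the following holds whenever $c\ge c_0$.
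With probability at least $1-C_0/N$, for all $E\in\mathbb R$,
\begin{equation}
T^{\dMF}(E+\varepsilon)\le e^{\varepsilon N}T^{\MF}(E),\qquad
T^{\MF}(E+\varepsilon)\le e^{\varepsilon N}T^{\dMF}(E).
\end{equation}
\end{theorem}

Finally, we start the dynamics from equilibrium.
For $s>0$, define
\begin{equation}
\Delta_s(t)=-\frac1{sN}\log\mathbf E_\pi\, e^{-s|S(t)-S(0)|^2},
\end{equation}
where $|\cdot|$ is the Euclidean norm.
As $s\to0$ at fixed $N$, this becomes the mean-square displacement per spin, which for Ising spins is twice one minus the autocorrelation.

\begin{theorem}\label{thm:corr}
For all $N\ge p$, $1\le c\le N^{p-1}$, $\beta\ge0$, and $s,t>0$,
\begin{equation}
\E\Delta_s^{\dMF}(t)\le\E\Delta_s^{\MF}(e^{4sN}t)+\frac{C(1+\beta)^3}{s}\left(c^{-1/2}+N^{-1}\right).
\end{equation}
The same inequality holds with the two models exchanged.
\end{theorem}

If $c,N\to\infty$ and $s=c^{-1/4}+N^{-1/2}$, the error vanishes and time is rescaled only by $e^{o(N)}$, uniformly in $t$.

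\section{Proof of Theorems~\ref{thm:spec} and \ref{thm:depth}}
The ferromagnetic and spin-glass cases are treated together.
We use only that each array has independent entries and that
\begin{align}
\sum_I\Big(|\E X_I-\E Y_I|+|\E X_I^2-\E Y_I^2|+\E|X_I|^3+\E|Y_I|^3\Big)&\le Cc^{-1/2}N, \label{eq:mom1}\\
\sum_I\Big(|\E X_I|+|\E Y_I|+\E X_I^2+\E Y_I^2\Big)&\le CN. \label{eq:mom2}
\end{align}
These hold because there are at most $N^p$ sets $I$, and the summands are $O(c^{-1/2}N^{1-p})$ and $O(N^{1-p})$, respectively, by the definitions and $c\le N^{p-1}$.

We work with the masses, conductances, and quadratic forms
\begin{equation}
m_S=e^{-\beta H(S)},\qquad w_{SS'}=\frac{1}{e^{\beta H(S)}+e^{\beta H(S')}},
\end{equation}
\begin{equation}
\|f\|^2=\sum_Sm_Sf(S)^2,\qquad Q(f)=\sum_{S\sim S'}w_{SS'}\big(f(S)-f(S')\big)^2,
\end{equation}
where the last sum is over unordered pairs.
Both chains satisfy
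\begin{equation}
\frac1{2r}Q(f)\le Z\langle f,Lf\rangle_\pi\le 2r\,Q(f). \label{eq:compare}
\end{equation}
Indeed, the Metropolis conductance $\min\{m_S,m_{S'}\}$ lies between $w_{SS'}$ and $2w_{SS'}$.
For the heat-bath chain, consider $r$ configurations that differ only at one given site.
Their conductances are at most $w_{SS'}$, and their contribution to $Z\langle f,Lf\rangle_\pi$ is $\sum m_S(f(S)-\bar f)^2$, where $\bar f$ is the weighted mean.
Their contribution to $Q(f)$ is at most $2(r-1)$ times this, since $w_{SS'}\le\min\{m_S,m_{S'}\}$.

Let $0=\nu_0<\nu_1\le\dots\le\nu_{M-1}$ be the eigenvalues of $Q$ relative to $\|\cdot\|^2$.
By Eq.~\eqref{eq:compare} and the min--max principle,
\begin{equation}
|\log\lambda_j-\log\nu_j|\le\log(2r)\qquad(1\le j<M). \label{eq:lamnu}
\end{equation}
We also use the classical relation between eigenvalues and depths~\cite{HS,Miclo}, in the form
\begin{equation}
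|\log\nu_j+\beta d_j|\le\log(2M^2)\qquad(1\le j<M,\ \beta\ge0). \label{eq:arrh}
\end{equation}
Appendix~A derives it with this explicit constant.

\subsection{Comparison and concentration}
Write $\partial_I$ for the derivative with respect to the coupling with index $I$.
Part (i) below is the Lindeberg method~\cite{Chatterjee}.

\begin{lemma}\label{lem:basic}
The following hold for functions of the couplings. In (ii)--(iv), either array may be used.
\begin{enumerate}
\item[(i)] If $|\partial_I^lF|\le\Lambda$ everywhere for all $I$ and $l=1,2,3$, then $|\E F(X)-\E F(Y)|\le C\Lambda c^{-1/2}N$.
\item[(ii)] If $F$ is $\Lambda$-Lipschitz in each coupling, then $\operatorname{Var}F\le C\Lambda^2N$.
\item[(iii)] If $F_1\le\dots\le F_n$ are $\Lambda$-Lipschitz in each coupling and $\E(F_n-F_1)\le C\Lambda N$, then $\E\max_j|F_j-\E F_j|\le C\Lambda N^{2/3}$.
\item[(iv)] $\E\|H\|_\infty\le CN$.
\end{enumerate}
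\end{lemma}

\begin{proof}
For (i), take the arrays independent and replace $X_I$ by $Y_I$ one index at a time.
At each step, expand $F$ to second order around the value $0$ of that coupling.
The total change is at most $\Lambda$ times the left-hand side of Eq.~\eqref{eq:mom1}.
Part (ii) is the Efron--Stein inequality together with Eq.~\eqref{eq:mom2}.

For (iii), let $\eta=\Lambda N^{2/3}$, and group the indices according to the value of $\lfloor\E F_j/\eta\rfloor$.
This gives at most $CN^{1/3}$ blocks of consecutive indices.
If $j$ is in the block with endpoints $a\le b$, then
\[
F_a-\E F_a-\eta\le F_j-\E F_j\le F_b-\E F_b+\eta .
\]
By (ii), the expected maximum of $|F_a-\E F_a|$ over all endpoints is at most $(CN^{1/3}\cdot C\Lambda^2N)^{1/2}$.

For (iv), symmetrization and Hoeffding's maximal inequality give
\[
\E\max_S\Big|\sum_I(X_I-\E X_I)S_I\Big|\le2\,\E\Big(2\log(2M)\sum_IX_I^2\Big)^{1/2}\le CN .
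\]
The means and the external field contribute at most $CN$.
\end{proof}

\subsection{Smoothing an eigenvalue}
Call a positive function $a$ of the couplings \emph{$\kappa$-regular} if it has the following property.
For each $I$, with the other couplings fixed and real, $a$ extends as a function of $z=X_I$ to a holomorphic function without zeros on $|\im z|<1/\kappa$, and
\begin{equation}
|\arg a(z)|\le\kappa|\im z| .
\end{equation}
Sums and reciprocals of $\kappa$-regular functions are $\kappa$-regular, because a sector of half-angle less than one is convex.
The product of a $\kappa$-regular and a $\kappa'$-regular function is $(\kappa+\kappa')$-regular.
Since $|S_I|\le1$, the weights $m_S$ and $w_{SS'}$ are $\kappa$-regular for every positive $\kappa\ge\beta$.
For any $\kappa$-regular $a$, the Cauchy--Riemann equations give $|\partial_I\log a|\le\kappa$ at real couplings.

\begin{proposition}\label{prop:smooth}
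Let $\ell_1,\dots,\ell_q$ be fixed linear forms on $\mathbb R^\Omega$, and let $w_1,\dots,w_q$ and $(m_S)_{S\in\Omega}$ be any $\kappa$-regular functions.
Let $\nu_1\le\dots\le\nu_n$ be the nonzero eigenvalues of $\sum_aw_a\ell_a(f)^2$ relative to $\sum_Sm_Sf(S)^2$.
Then each $\log\nu_j$ is $2\kappa$-Lipschitz in each coupling.
Moreover, for every $j$ and every $k\ge1$, there is a function $u$ of the couplings such that, for all $I$ and $l\ge1$,
\begin{equation}
|u-\log\nu_j|\le\frac{\log(2M)}{k},\qquad
|\partial_I^lu|\le2\,l!\,(2\kappa)^lk^{l-1}. \label{eq:smooth}
\end{equation}
\end{proposition}

\begin{proof}
The kernel $\mathcal K=\bigcap_a\ker\ell_a$ does not depend on the couplings, so neither does $n=M-\dim\mathcal K$.
Changing one coupling by $t$ multiplies every weight by a factor between $e^{-\kappa|t|}$ and $e^{\kappa|t|}$.
The Lipschitz bound follows from the min--max principle.

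\emph{Step 1: the Fermi level.}
Let $\varphi(t)=1/(1+e^{-t})$, and define $u$ as the unique real solution of
\begin{equation}
\sum_{i=1}^n\varphi\big(k(u-\log\nu_i)\big)=j-\frac12 . \label{eq:fermi}
\end{equation}
Thus, $u$ is the chemical potential of free fermions with levels $\log\nu_i$, inverse temperature $k$, and mean particle number $j-1/2$.
At the point $\log\nu_j+k^{-1}\log(2M)$, the left-hand side is at least $j-j/(2M+1)>j-1/2$.
At the point $\log\nu_j-k^{-1}\log(2M)$, it is at most $j-1+n/(2M+1)<j-1/2$.
This proves the first bound in Eq.~\eqref{eq:smooth}.

\emph{Step 2: the spectrum at a complex coupling.}
Fix $I$ and the other couplings, and let $z=X_I$ range over the strip
\[
|\im z|<\rho:=\frac1{2\kappa k}.
\]
Regard the $\ell_a$ as real column vectors, and set
\[
\mathsf Q(z)=\sum_aw_a(z)\ell_a\ell_a^{\mathsf T},\qquad \mathsf D(z)=\operatorname{diag}\big(m_S(z)\big).
\]
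All weights have arguments of modulus less than $1/(2k)$.
For a complex vector $f\ne0$, the number $f^*\mathsf Df=\sum_Sm_S(z)|f(S)|^2$ is therefore nonzero and has an argument of modulus less than $1/(2k)$.
The same is true of $f^*\mathsf Qf=\sum_aw_a(z)|\ell_a(f)|^2$, unless $f$ belongs to the complexification $\mathcal K_{\mathbb C}$ of $\mathcal K$.

It follows that the kernel of $\mathsf D^{-1}\mathsf Q$ is $\mathcal K_{\mathbb C}$.
There is no nontrivial Jordan block at zero: if $\mathsf Qg=\mathsf Df$ with $f\in\mathcal K_{\mathbb C}$, then $f^*\mathsf Df=f^*\mathsf Qg=0$, and so $f=0$.
Hence $\mathsf D^{-1}\mathsf Q$ has exactly $n$ nonzero eigenvalues $\nu_i(z)$, counted with algebraic multiplicity.
They are the roots of a monic polynomial whose coefficients are holomorphic in $z$.
Each of them equals $f^*\mathsf Qf/f^*\mathsf Df$ for an eigenvector $f$.
With the principal branch of the logarithm, we conclude that
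\begin{equation}
|\im\log\nu_i(z)|<\frac1k . \label{eq:sector}
\end{equation}

\emph{Step 3: continuation of the Fermi level.}
For $|\im v|<2/k$, define
\[
G(z,v)=\sum_{i=1}^n\varphi\big(k(v-\log\nu_i(z))\big)-j+\frac12 .
\]
The arguments of $\varphi$ have imaginary parts of modulus less than $3<\pi$, so no pole is met.
The individual eigenvalues need not be holomorphic.
However, the sum is holomorphic in $(z,v)$, since it is locally a contour integral against the logarithmic derivative of the polynomial in Step~2.

For real $x$ and $|y|<\pi$, we have
\[
\im\varphi(x+iy)=\frac{\sin y}{2(\cosh x+\cos y)} .
\]
By Eq.~\eqref{eq:sector}, $\im G>0$ on the line $\im v=1/k$, and $\im G<0$ on the line $\im v=-1/k$.
Uniformly between these lines, $G\to n-j+1/2>0$ as $\re v\to+\infty$, and $G\to-j+1/2<0$ as $\re v\to-\infty$.
Thus, for every sufficiently large $R$, no convex combination of $G(z,v)$ and $v$ vanishes on the boundary of the rectangle $|\re v|\le R$, $|\im v|\le1/k$.
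By the argument principle, $G(z,\cdot)$ has exactly one zero in the strip $|\im v|<1/k$, and this zero is simple.
By uniqueness and the implicit function theorem, it is a holomorphic function $u(z)$ on $|\im z|<\rho$.
For real $z$, it is the solution of Eq.~\eqref{eq:fermi}.

\emph{Step 4: derivatives.}
For real $z_0$, $0<\rho'<\rho$, and $l\ge1$, the Taylor expansion of $u$ gives
\[
\frac{u^{(l)}(z_0)}{l!}=\frac{i}{\pi\rho'^{\,l}}\int_0^{2\pi}\im u(z_0+\rho'e^{i\theta})\,e^{-il\theta}\,d\theta .
\]
Using $|\im u|<1/k$ and letting $\rho'\to\rho$, we obtain the second bound in Eq.~\eqref{eq:smooth}.
\end{proof}

Suppose that $1\le\kappa\le c^{1/6}$, and choose $k=c^{1/6}/\kappa$.
The first three derivatives of $u$ are then bounded by $96\kappa^3k^2$.
By Lemma~\ref{lem:basic}(i), in the setting of Proposition~\ref{prop:smooth},
\begin{equation}
|\E\log\nu_j(X)-\E\log\nu_j(Y)|\le CN\left(\frac1k+\kappa^3k^2c^{-1/2}\right)\le C\kappa c^{-1/6}N . \label{eq:means}
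\end{equation}

\subsection{Completion of the proof}
We return to the form $Q$, for which the $\ell_a(f)$ are the differences $f(S)-f(S')$, and put $\kappa=\max\{1,\beta\}$.
If $\beta\le c^{1/6}$, then Eq.~\eqref{eq:means} applies.
Taking $\beta=c^{1/6}$ and using Eq.~\eqref{eq:arrh}, we find
\[
|\E d_j^{\dMF}-\E d_j^{\MF}|\le Cc^{-1/6}N .
\]
For $\beta>c^{1/6}$, Eq.~\eqref{eq:arrh} now bounds the left-hand side of Eq.~\eqref{eq:means} by $C\beta c^{-1/6}N+CN\le C\beta c^{-1/6}N$.
Therefore, the final bound in Eq.~\eqref{eq:means} holds for all $\beta\ge0$ and all $j$.

Since $0\le d_j\le2\|H\|_\infty$, Eq.~\eqref{eq:arrh} and Lemma~\ref{lem:basic}(iv) give $\E(\log\nu_{M-1}-\log\nu_1)\le C\kappa N$.
Lemma~\ref{lem:basic}(iii) then yields, in both models,
\[
\E\max_j|\log\nu_j-\E\log\nu_j|\le C\kappa N^{2/3}.
\]
Together with the comparison of the means and Eq.~\eqref{eq:lamnu}, this proves Eq.~\eqref{eq:spec}.

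For a reversible chain in continuous time, $\log2\le\lambda_1\tmix\le\log(4/\pi_{\min})$, where $\pi_{\min}=\min_S\pi(S)$~\cite{LP}.
Here, $\log(1/\pi_{\min})\le\log M+2\beta\|H\|_\infty$.
By Jensen's inequality, $\E|\log(\lambda_1\tmix)|\le\log(C\kappa N)$, and Eq.~\eqref{eq:mix} follows.

Finally, divide Eq.~\eqref{eq:spec} by $\beta$ and let $\beta\to\infty$ at fixed $N$.
Equations~\eqref{eq:lamnu} and \eqref{eq:arrh} give Theorem~\ref{thm:depth}. \qed

\section{Proof of Theorems~\ref{thm:hit} and \ref{thm:corr}}
The hypotheses \eqref{eq:mom1} and \eqref{eq:mom2} are symmetric in $X$ and $Y$.
It is therefore enough to prove the first inequality of each theorem.

\subsection{Time to reach a given energy}
In this subsection, constants may also depend on $\beta$ and $\varepsilon$, and we may assume that $N$ is large.
By Lemma~\ref{lem:basic}(ii) and (iv), there is a constant $R$ such that $\|H\|_\infty\le RN$ in both models with probability $1-O(1/N)$.
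On this event, the claim is trivial for $|E|>R$.
Put $\eta=\varepsilon/2$.
Since $T$ is nonincreasing, it suffices to prove
\begin{equation}
T^{\dMF}(E+\eta)\le e^{\varepsilon N}T^{\MF}(E) \label{eq:hitgoal}
\end{equation}
with probability $1-O(1/N)$ for each of the finitely many $E\in\eta\mathbb Z\cap[-R,R+\eta]$.

For $U\subset\Omega$, let $\mu_U$ be the infimum of $Q(f)/\|f\|^2$ over nonzero $f$ vanishing on $U$, with $\mu_\Omega=\infty$.
Note that $\mu_\emptyset=0$.
For $U\ne\emptyset$,
\begin{equation}
\frac1{2r\mu_U}\le\max_S\mathbf E_S\tau_U\le\frac{2r}{\mu_U}\left(1+\frac12\log\frac1{\pi_{\min}}\right),
\qquad
\frac1{\mu_U}\le2M^2e^{2\beta RN}. \label{eq:dirichlet}
\end{equation}
The lower bound on the hitting time follows from Eq.~\eqref{eq:compare} by starting in a quasi-stationary distribution.
For the upper bound, integrate the spectral estimate $\mathbf P_S(\tau_U>t)\le\min\{1,\pi_{\min}^{-1/2}e^{-t\mu_U/(2r)}\}$.
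For the last bound, join each $S$ to $U$ by a self-avoiding path and apply the Cauchy--Schwarz inequality, using $m_S\le e^{\beta RN}$ and $w_{SS'}\ge e^{-\beta RN}/2$.

We replace absorption in the random target set by a smooth killing rate.
Choose a constant $R'$ with $8rN(1+2M^2e^{2\beta RN})\le e^{R'N}$ for all $N$, and set
\[
B=\frac{R'+\varepsilon+1}{\eta},\qquad
V(S)=\frac1{1+e^{B(H(S)-EN)}} .
\]
Let $\nu>0$ be the smallest eigenvalue of $Q(f)+\sum_Sm_SV(S)f(S)^2$ relative to $\|f\|^2$.
All weights are $\kappa$-regular with $\kappa=1+\beta+B$.
By Eq.~\eqref{eq:means}, Lemma~\ref{lem:basic}(ii), and Chebyshev's inequality, if $c_0$ is large enough, then
\begin{equation}
\nu^{\dMF}\ge e^{-\varepsilon N/2}\nu^{\MF} \label{eq:nucomp}
\end{equation}
with probability $1-O(1/N)$.

Consider first the mean-field model, and let $U=\{H\le EN\}$.
We may assume that $U\neq\emptyset$, since otherwise $T^{\MF}(E)=\infty$.
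Write $f=g+g'$ with $g'=f1_U$.
Each configuration has at most $rN$ neighbors, so $Q(g')\le2rN\|g'\|^2$.
Hence
\[
\|f\|^2\le\frac{Q(g)}{\mu_U}+\|g'\|^2\le\frac{2Q(f)+4rN\|g'\|^2}{\mu_U}+\|g'\|^2 .
\]
Since $V\ge1/2$ on $U$, this and Eq.~\eqref{eq:dirichlet} give
\begin{equation}
\frac1{\nu^{\MF}}\le8rN\left(1+\frac1{\mu_U}\right)\le\min\left\{e^{R'N},\ CN\,T^{\MF}(E)\right\}. \label{eq:nulow}
\end{equation}

In the diluted model, let $U'=\{H\le(E+\eta)N\}$.
Outside $U'$, we have $V\le e^{-B\eta N}$, and thus $\nu^{\dMF}\le\mu_{U'}+e^{-B\eta N}$.
By Eqs.~\eqref{eq:nucomp} and \eqref{eq:nulow} and the choice of $B$, the last term is at most $\nu^{\dMF}/2$.
Consequently, $\mu_{U'}\ge\nu^{\dMF}/2>0$, and in particular $U'\ne\emptyset$.
Combining Eqs.~\eqref{eq:dirichlet}--\eqref{eq:nulow}, we obtain
\[
T^{\dMF}(E+\eta)\le1+\frac{CN}{\nu^{\dMF}}\le CN^2e^{\varepsilon N/2}\,T^{\MF}(E).
\]
This proves Eq.~\eqref{eq:hitgoal} for large $N$. \qed

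\subsection{Equilibrium correlations}
Let $\Phi(t)=\mathbf E_\pi e^{-s|S(t)-S(0)|^2}$ and $\eta=e^{-4sN}$, so that $\eta\le\Phi(t)\le1$.
For a standard Gaussian vector $g\in\mathbb R^N$, put $f_g(S)=\exp(\sqrt{2s}\,g\cdot S-2s|S|^2)>0$.
Then
\[
e^{-s|S-S'|^2}=\mathbb E_g\,f_g(S)f_g(S'),\qquad
\Phi(t)=\mathbb E_g\langle f_g,e^{-tL}f_g\rangle_\pi .
\]
In particular, $\Phi$ is nonincreasing.
Since $e^{-x}\le(1+x)^{-1}$ for $x\ge0$,
\begin{equation}
\Phi(t)\le\mathbb E_g\langle f_g,(1+tL)^{-1}f_g\rangle_\pi=\int_0^\infty e^{-v}\Phi(tv)\,dv\le\eta+\Phi(\eta t)\le2\Phi(\eta t). \label{eq:resolvent}
\end{equation}
Let $\mathsf Q$ and $\mathsf D$ be the matrices of $Q$ and $\|\cdot\|^2$, and define
\[
\Psi(t)=\frac1Z\,\mathbb E_g\,(\mathsf Df_g)^{\mathsf T}(\mathsf D+t\mathsf Q)^{-1}(\mathsf Df_g).
\]
Inversion reverses the order of positive operators.
Thus, Eqs.~\eqref{eq:compare} and \eqref{eq:resolvent} imply
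\begin{equation}
\frac1{2r}\Phi(t)\le\Psi(t)\le4r\,\Phi(\eta t). \label{eq:PhiPsi}
\end{equation}

We now bound the derivatives of $\log\Psi(t)$.
Let one coupling $z$ vary in the disk $|z-z_0|\le1/(20(1+\beta))$ around a real point $z_0$.
In this disk, each of $m_S$, $w_{SS'}$, and $Z$ has relative deviation at most $\theta=1/10$ from its value at $z_0$.
Write $\mathsf A=\mathsf D+t\mathsf Q$, and use the subscript $0$ for values at $z_0$.
The Cauchy--Schwarz inequality gives
\[
\mathsf A=\mathsf A_0^{1/2}(1+\mathsf W)\mathsf A_0^{1/2},\qquad\|\mathsf W\|_{\mathrm{op}}\le\theta .
\]
Put $a=\mathsf A_0^{-1/2}\mathsf Df_g$.
The matrix $\mathsf A_0^{-1}=(1+t\mathsf D_0^{-1}\mathsf Q_0)^{-1}\mathsf D_0^{-1}$ has nonnegative entries, because its first factor is the resolvent of a Markov chain.
Since $f_g>0$, we have $|(\mathsf D-\mathsf D_0)f_g|\le\theta\,\mathsf D_0f_g$ entrywise.
These two facts give $|a-a_0|\le\theta|a_0|$.
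Therefore,
\[
\Big|a^{\mathsf T}(1+\mathsf W)^{-1}a-|a_0|^2\Big|\le\left(\frac{\theta(1+\theta)^2}{1-\theta}+2\theta+\theta^2\right)|a_0|^2\le\frac12|a_0|^2 .
\]
After averaging over $g$, both $Z\Psi(t)$ and $Z$ have relative deviation at most $1/2$ on the disk.
Hence $\log\Psi(t)$ is holomorphic there and varies by at most $2\log2$ from its value at $z_0$.
Cauchy's estimate bounds its first three derivatives by $C(1+\beta)^3$, uniformly in $s$ and $t$.

Applying Lemma~\ref{lem:basic}(i) to $\log\Psi(t/\eta)$ and using Eq.~\eqref{eq:PhiPsi}, we obtain
\[
\E\log\Phi^{\MF}(t/\eta)\le\E\log\Phi^{\dMF}(t)+\log(8r^2)+C(1+\beta)^3c^{-1/2}N .
\]
Division by $-sN$ proves Theorem~\ref{thm:corr}. \qed

\section{Discussions}
We have shown that dilution with diverging connectivity preserves the relaxation spectrum and the energy barriers of a mean-field model to leading exponential order.
The mixing exponent is positive in the low-temperature regimes of Refs.~\cite{BJ,KW,Sellke}, so Theorem~\ref{thm:spec} identifies two nontrivial quantities with each other.
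Any future upper or lower bound on the exponent of the Gaussian model transfers to the diluted models, and conversely.
The new content lies in the spin-glass case; for ferromagnets, one can also argue from the uniform closeness of the Hamiltonians.

The dynamical equivalence is not a consequence of the static one.
For $N=n^2$, consider $n$ independent SK models of size $n$.
Every spin has diverging connectivity, and the limiting free energy is that of the SK model.
Nevertheless, Eq.~\eqref{eq:arrh}, applied to each copy, shows that the relaxation time is $e^{O(\sqrt N)}$ with high probability.
At low temperature, the SK model of size $N$ has an exponentially large relaxation time~\cite{Sellke}.

The proofs apply to any two arrays satisfying Eqs.~\eqref{eq:mom1} and \eqref{eq:mom2}.
They also apply to Metropolis dynamics on any fixed connected graph of spin configurations with polynomially bounded degree.
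We give two examples with $p=2$.
First, restrict Ising spins to zero magnetization and move by exchanging two opposite spins.
Up to an additive constant and a factor $2/\sqrt c$, minimum and maximum bisection of an Erd\H{o}s--R\'enyi graph correspond to $X_{ij}=\pm(K_{ij}-c/N)/\sqrt c$.
For $N\ge c^{3/2}$, both signs satisfy the hypotheses with $Y_{ij}\sim\mathcal N(0,1/N)$.
The two problems therefore have the same barriers and relaxation exponents to leading order in large $c$, which is a dynamical counterpart of the result of Ref.~\cite{DMS}.
Second, let $\E K_{ij}=c\theta_i\theta_j/N\le1$ for given weights $\theta_i\ge0$ with bounded average, and let the $J_{d,ij}$ be centered with unit variance.
The equivalent fully connected model then has coupling variances $\theta_i\theta_j/N$.
Thus, degree heterogeneity is retained in the limiting model, as it is in the equilibrium analysis of Ref.~\cite{MP}.

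Several questions remain open.
We have not proved that $N^{-1}\E\log\tmix$ converges, only that the two models have the same subsequential limits.
Our error terms do not resolve subextensive barriers, such as the $N^{1/3}$ barriers expected between equilibrium states of the SK model.
Theorem~\ref{thm:corr} concerns the tilted quantity $\Delta_s$, and to recover the ordinary autocorrelation one would also need concentration of the displacement.
Finally, aging after a quench from a uniformly random configuration is not covered, because it is not determined by the quadratic forms used here.

\appendix
\section{Derivation of Eq.~\eqref{eq:arrh}}
Let $S^0$ be the first configuration in the order $\prec$, and label the others so that $d(S^j)=d_j$.
Concatenation of paths gives $\Gamma(S,S'')\le\max\{\Gamma(S,S'),\Gamma(S',S'')\}$.

We begin with the upper bound on $\nu_j$.
If $d_j=0$, we use $Q(f)\le2M\|f\|^2$.
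If $d_j>0$, define
\[
U_i=\{S:\Gamma(S^i,S)<H(S^i)+d_j\}\ni S^i\qquad(0\le i\le j).
\]
These sets are disjoint.
Indeed, if $U_i$ and $U_l$ intersect and $S^l\prec S^i$, then $\Gamma(S^i,S^l)<H(S^i)+d_j$, which contradicts $d(S^i)\ge d_j$.
If $S\in U_i$ and $S\sim S'\notin U_i$, then $H(S')\ge H(S^i)+d_j$, and so $w_{SS'}\le e^{-\beta d_j}m_{S^i}$.
There are at most $M^2/2$ edges.
For $f=\sum_{i=0}^ja_i1_{U_i}$, we therefore have
\[
Q(f)\le2\sum_{i=0}^ja_i^2Q(1_{U_i})\le M^2e^{-\beta d_j}\sum_{i=0}^ja_i^2m_{S^i}\le M^2e^{-\beta d_j}\|f\|^2 .
\]
These functions form a space of dimension $j+1$.
In both cases, $\nu_j\le2M^2e^{-\beta d_j}$.

For the lower bound, let $f$ vanish on $U=\{S^0,\dots,S^{j-1}\}$.
Every $S\notin U$ has depth at most $d_j$, so it is joined to some $S'\prec S$ by a path whose energy never exceeds $H(S)+d_j$.
If $S'\notin U$, we repeat the construction from $S'$, and the same height bound holds because $H(S')\le H(S)$.
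After finitely many steps we reach $U$.
Erasing loops leaves a path with at most $M$ edges, each of conductance at least $m_Se^{-\beta d_j}/2$.
By the Cauchy--Schwarz inequality, $m_Sf(S)^2\le2Me^{\beta d_j}Q(f)$.
Summing over $S$ gives
\[
\|f\|^2\le2M^2e^{\beta d_j}Q(f)
\]
on a subspace of codimension $j$.
Hence $\nu_j\ge e^{-\beta d_j}/(2M^2)$, which completes the derivation.

\end{document}
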